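# REMOVING THE GRADIENT MAGNITUDE FROM THE DISCOUNTED REGRET OF BIAS-CORRECTED ADAM

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known discounted-regret bounds for clipped Adam have order $D(G+\sigma)\sqrt N$. Here $D$ is the clipping radius, $G$ bounds the mean gradient, $\sigma^2$ bounds the variance, and $N=1/(1-\beta_1)$. We show that the same algorithm, with bias correction and a constant learning rate, needs no bound on the mean: at every horizon, its regret is controlled by the noise and by the *drift* of the mean. After a start-up phase, a unit of drift adds cumulative regret of exact worst-case order $DN$, $DN^{4/3}$ or $DN^{3/2}$, depending on $\beta_2$ and the comparator radius. The first of these orders is optimal among all learners. We also settle an open question on bias correction, whose transient penalty is a factor $\Theta(\log N)$. As a consequence, clipped Adam retains the optimal non-smooth non-convex rate on objectives that need not be Lipschitz. A smooth component, however steep, adds only the complexity of noiseless gradient descent.

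## 1 Introduction

Adam (Kingma & Ba, 2015) can be studied as an online learner that chooses the increments of an optimizer. If this learner has small discounted regret, the optimizer finds stationary points even of non-smooth non-convex objectives (Cutkosky et al., 2023; Zhang & Cutkosky, 2024; Ahn et al., 2024; Ahn & Cutkosky, 2024).

Anonymous (2026, Theorem 7.1) carried out this analysis with Adam's bias correction in place. For costs with mean bounded by $G$ and variance bounded by $\sigma^2$, and with stabilizer $\epsilon$, that theorem gives regret $O(D(G+\sigma+\epsilon)\sqrt N)$. Its pointwise form starts at $T_0=\Theta(N\log N)$ and its cumulative form at $T_1=\Theta(N^2\log N)$. The paper leaves open whether these thresholds reflect a real penalty.

This bound charges a large, steady gradient as much as noise of the same size. We ask whether Adam really pays that charge, and show that it does not.

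- **Pointwise regret.** We replace $G$ by the recent drift of the mean, for all $T\ge1$ and all $\beta_2\in[\beta_1^2,1)$. For a constant mean, the term $DG\sqrt N$ becomes $DG\beta_1^T$.
- **Cumulative regret.** We determine the exact order of the cost of drift. For $\beta_2=\beta_1^k$, this order is minimax optimal precisely up to comparator radius $D\sqrt{k-k^2/4}$.
- **Thresholds.** At the usual tuning, bias correction costs a transient factor $\Theta(\log N)$. The true thresholds are $\Theta(N\log\log N)$ and $\Theta(N\log N)$.
- **Stationarity.** Bounded gradients can be replaced by $\|\nabla F(x)-\nabla F(x')\|\le G+L\|x-x'\|$, and $L$ does not enter the leading term.

The main observation is that the regularizer costs nothing while clipping is active. While clipping is inactive, Adam's denominator is bounded by noise and drift.

## 2 Related Work

**Discounted regret of Adam.** Ahn et al. (2024) and Ahn & Cutkosky (2024) treat $\beta_2=\beta_1^2$ through scale-free follow-the-regularized-leader (FTRL) (Orabona & Pál, 2018). Nguyen (2025) and Xie et al. (2026) allow other momentum pairs. Anonymous (2026), the closest work to ours, keeps bias correction. So do Liu (2026) and Pang (2026), who also cover heavy-tailed noise and, at slower rates, the unclipped update. All of these bounds scale with the size of the costs, and the resulting optimization guarantees assume Lipschitz objectives. Kovalev (2026) studies a clipped AdamW with unbounded gradients in the convex case.

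**Variation-dependent regret.** Hazan & Kale (2010) bound the regret of a suitably tuned FTRL by the empirical variance of bounded costs. Huang et al. (2017) obtain fast rates for follow-the-leader on curved sets. Bounds in terms of gradient variation, or of noise plus drift, are known for *optimistic* learners, which use a forecast of the next cost (Chiang et al., 2012; Rakhlin & Sridharan, 2013; Sachs et al., 2022). We borrow their device of retaining a negative movement term. Our contribution is to determine which of these guarantees Adam already has, with no forecast and no tuning to the variation. Our Lemma 4.3 is related to the observation of Orvieto & Gower (2025) that, for $\beta_1=\beta_2$, Adam's second moment is its squared momentum plus a variance estimate.

## 3 Background and Preliminaries

**Discounted regret.** In round $t$ the learner plays $z_t\in\mathbb R^d$ with $\|z_t\|\le D$ and then sees a cost vector $v_t$. Write $\beta=\beta_1$. For $c\in(0,1]$, define
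$$\mathcal R_T(c):=\max_{\|u\|\le cD}\ \sum_{t=1}^T\beta^{T-t}\langle v_t,z_t-u\rangle .$$
Bounds on $\mathbb E\,\mathcal R_T(c)$ therefore cover comparators that depend on the whole trajectory.

**Assumption 3.1 (Noise and drift).** There are integrable random vectors $\mu_t$ such that $\xi_t:=v_t-\mu_t$ satisfies $\mathbb E\|\xi_t\|^2\le\sigma^2$ for all $t$. With $\mu_0=0$, put
$$\nu_t:=\mathbb E\|\mu_t-\mu_{t-1}\|,\qquad V_T:=\sum_{t=1}^T\nu_t,\qquad \bar P_T:=\sum_{t=2}^T\beta_2^{(T-t)/4}\nu_t .$$

The algorithm does not know $(\mu_t)$, so our bounds hold for all choices of it at once. The residuals need not be independent or centered. The bounded-mean model is the case $\mu_t\equiv0$, with $G+\sigma$ in place of $\sigma$.

**Notation.** Sequences vanish for $t\le0$ unless stated otherwise. We write
$$\partial f_t:=f_t-\beta f_{t-1},\qquad [f]_T:=\sum_{t=1}^T\beta^{T-t}f_t,$$
so that $[\partial f]_T=f_T$. A sequence is *$\beta$-monotone* if $\partial f_t\ge0$ for all $t$. The letter $C$ denotes absolute constants, and subscripts show any dependence on parameters.

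### 3.1 Adam as an online learner

Define
$$N_t:=\sum_{s=1}^t\beta^{t-s},\quad K_t:=\sum_{s=1}^t\beta_2^{t-s},\quad S_t:=[v]_t,\quad Q_t:=\sum_{s=1}^t\beta_2^{t-s}\|v_s\|^2 .$$
The bias-corrected moments are $m_t=S_t/N_t$ and $b_t=Q_t/K_t$. With learning rate $\eta$ and stabilizer $\epsilon>0$, clipped Adam plays $z_1=0$ and
$$z_{t+1}=-\operatorname{clip}_D\Big(\frac{\eta\,m_t}{\sqrt{b_t}+\epsilon}\Big)=-\frac{D\,S_t}{\max(a_t,\|S_t\|)} .\tag{1}$$
Here $\operatorname{clip}_D$ is projection onto the ball of radius $D$, and
$$\kappa:=\frac\eta D,\qquad \gamma_t:=\frac{N_t}{\kappa\sqrt{K_t}},\qquad a_t:=\frac{N_t}\kappa(\sqrt{b_t}+\epsilon)=\gamma_t\sqrt{Q_t}+\frac{N_t\epsilon}\kappa .$$
This is the update analyzed by Anonymous (2026). We call $a_t$ the *clipping level*.

Throughout, $\beta_2=\beta^k$ with $0<k\le2$, and $2\le\kappa\le N$. In particular, $\beta\ge1/2$. We abbreviate
$$\theta:=\sqrt{\beta_2},\quad p:=1-\frac k2,\quad c_k:=\sqrt{1-p^2}=\sqrt{k-\frac{k^2}4},\quad \chi:=\frac\kappa{\sqrt N},\quad \Lambda_T:=1+\beta^T\log N .$$
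The usual tuning keeps $k$ and $\chi$ of constant order as $N$ grows.

## 4 Regret Decomposition and Two Challenges

### 4.1 Regret decomposition

Set
$$w_t:=\max(a_t,\|S_t\|),\qquad y_t:=S_t/w_t,\qquad \delta_t:=y_t-y_{t-1},$$
$$h_t:=\tfrac12(1-\|y_t\|^2),\qquad \Psi_t:=\tfrac{w_t}2(1+\|y_t\|^2),$$
with $y_0=0$ and $h_0=1/2$. Thus $z_{t+1}=-Dy_t$. The rounds in $\mathcal I:=\{t:\|S_t\|<a_t\}$ are called *interior*. In every other round, $h_t=0$. Finally, let
$$r_t:=\partial\Psi_t-\langle v_t,y_{t-1}\rangle,\qquad j_t:=\langle v_t,\delta_t\rangle-\tfrac{w_t}4\|\delta_t\|^2 .$$

The next lemma is the FTRL potential argument, with the regularizer shifted to vanish on the boundary of the ball (proof in Appendix A).

**Lemma 4.1 (Intermediate regret).** *For any positive $\beta$-monotone levels $a_t$, we have $\Psi_t\ge\|S_t\|$ and*
$$\mathcal R_T(c)/D=[r]_T+c\|S_T\|-\Psi_T,\tag{2}$$
$$\tfrac{w_t}2\|\delta_t\|^2+h_{t-1}\partial a_t\le r_t\le\langle v_t,\delta_t\rangle+h_t\partial w_t,\tag{3}$$
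$$0\le r_t\le2j_t+2h_t\partial w_t\le2j_t+2h_t\partial a_t.\tag{4}$$

We call $j_t$ the *movement term* and $h_t\partial a_t$ the *regularizer term*.

### 4.2 Two challenges in removing the mean

**Challenge 1: the denominator measures the costs, not the noise.** One would like to split $v_t=\mu_t+\xi_t$ in the movement term and treat the noise by the usual self-normalized sum. But $\mu_t$ and $\xi_t$ may cancel, leaving Adam's denominator much smaller than the noise. Section 5 shrinks $\mu_t$ whenever this happens.

**Challenge 2: the regularizer grows without new costs.** When $\beta_2>\beta_1^2$, the increment $\partial a_t$ stays large long after a burst of costs has ended. This growth cannot be charged to current drift. Section 6 balances it against the negative term in (2).

### 4.3 Growth of the clipping level and interior rounds

We first separate the growth caused by the current cost from the rest.

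**Lemma 4.2 (Growth of the level).** *One can write $\partial a_t=q_t+\pi_t$ with $q_t,\pi_t\ge0$ and*
$$q_t\sqrt{Q_t}\le\gamma_t\|v_t\|^2,\qquad \pi_t\le\frac{a_t}{N_t},\qquad \pi_t\le\Big(\frac pN+\frac1{N^2}+\frac{2\beta^t}{N_t}\Big)a_t+\frac\epsilon\kappa .$$

In particular, $a_t$ is $\beta$-monotone. For $\beta_2\ge\beta_1$, this monotonicity is Proposition 4.3 of Anonymous (2026).

Next, define the pathwise quantities
$$P_t:=\sum_{s=2}^t\beta_2^{(t-s)/4}\|\mu_s-\mu_{s-1}\|,\qquad Y_t:=\Big(\sum_{s=1}^t\beta^{2(t-s)}\|\xi_s\|^2\Big)^{1/2},$$
$$E_t:=\frac1{N_t}\sum_{s=1}^t\beta^{t-s}\|\xi_s\|+\Big(\frac1{K_t}\sum_{s=1}^t\beta_2^{t-s}\|\xi_s\|^2\Big)^{1/2}+2P_t+\epsilon .$$
By Jensen's inequality,
$$\mathbb EY_t\le\sigma\sqrt{N_t},\qquad \mathbb EE_t\le2\sigma+2\bar P_t+\epsilon.\tag{5}$$

**Lemma 4.3 (Interior rounds).** *The sequence $N_tE_t$ is $\beta$-monotone. For $t\in\mathcal I$,*
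$$a_t\le2N_tE_t/\kappa,\qquad\|v_t\|\le Y_t+2E_t .$$
*For every $t$, we have $0\le\|\mu_t\|-\langle\mu_t,y_t\rangle\le4E_t$.*

Both lemmas are proved in Appendix B.

## 5 Movement-Term Bound

The following proposition resolves Challenge 1.

**Proposition 5.1 (Movement bound).** *Under Assumption 3.1, for every $T\ge1$,*
$$\mathbb E[j]_T\le C\Big(\frac\kappa{\sqrt k}\Lambda_T\,\sigma+\sqrt N\sigma+\epsilon+\bar P_T+\beta^T\nu_1\Big).$$

The proof (Appendix C) multiplies $\mu_t$ by the ratio of accumulated cost to accumulated noise, capped at one. The new residual is dominated by Adam's denominator. The shrinkage adds only $O(Y_T)$ to the discounted drift.

## 6 Regularizer-Term Bound

### 6.1 Pointwise control

Suppose $M$ is $\beta$-monotone and $a_t\le M_t$ on a set $\mathcal X$ of rounds. If $\tau$ is the last round of $\mathcal X$ up to $T$, then
$$[\mathbf 1_{\mathcal X}\,\partial a]_T\le\sum_{t\le\tau}\beta^{T-t}\partial a_t=\beta^{T-\tau}a_\tau\le M_T.\tag{6}$$
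If there is no such round, the left side is zero. Taking $\mathcal X=\mathcal I$ and using Lemma 4.3 gives
$$[h\,\partial a]_T\le NE_T/\kappa.\tag{7}$$

### 6.2 Cumulative control (resolving Challenge 2)

Summing (7) over $T$ charges $N^{3/2}$ per unit of drift. To improve on this, define
$$H_T:=\sqrt N(\sigma+\epsilon)(T+N\log N)+N^{3/2}\sum_{t=2}^T\beta^t\nu_t,$$
$$B_t:=p\,a_th_t+c\|S_t\|-\Psi_t .$$
The last sum in $H_T$ is a start-up term. Its coefficients are at most $N$ after round $\frac12N\log N$.

**Proposition 6.1 (Reduction to a one-round balance).** *Under Assumption 3.1, for every $T\ge1$,*
$$\frac1D\sum_{t=1}^T\mathbb E\,\mathcal R_t(c)\le C_{k,\chi}(H_T+NV_T)+\sum_{t=1}^T\mathbb EB_t .$$

The proof is in Appendix D. The balance has the explicit form
$$B_t=\begin{cases}-(1-c)\|S_t\|,&t\notin\mathcal I,\\ a_t\,f(\|y_t\|),&t\in\mathcal I,\end{cases}\qquad f(y):=\frac{p-1+2cy-(1+p)y^2}2 .\tag{8}$$
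The quadratic $f$ is largest at $y_\star:=c/(1+p)$, where
$$f(y_\star)=\frac{c^2-c_k^2}{2(1+p)}.\tag{9}$$
This identifies the critical radius $c_k$. Above it, we use a discrete interpolation inequality of Gagliardo–Nirenberg type, proved in Appendix E.

**Lemma 6.2 (Interpolation).** *There is $C_0=C_0(k,\chi)$ such that, for every integer $1\le\ell\le N$,*
$$\sum_{t=1}^T\mathbb Ea_t\le C_0\Big(\frac N{\ell^{3/2}}\sum_{t=1}^T\mathbb E\|S_t\|+N\sqrt\ell\,V_T+\sqrt N(\sigma+\epsilon)T\Big).$$

## 7 Final Discounted Regret Bounds

**Theorem 7.1 (Discounted regret without a bounded mean).** *Let Assumption 3.1 hold. Run update (1) with $\beta_2=\beta_1^k$, $0<k\le2$, $\epsilon>0$ and $2D\le\eta\le ND$. Then for every $T\ge1$:*

***Part I (Pointwise).***
$$\boxed{\ \mathbb E\,\mathcal R_T(1)\le C\left[\frac{D^2(\sigma+\epsilon+\bar P_T)}{\eta(1-\beta_1)}+\frac{\eta\,\sigma}{\sqrt k}\big(1+\beta_1^T\log N\big)+D\beta_1^T\nu_1\right].\ }$$

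***Part II (Cumulative).*** *For every $c\in(0,1]$,*
$$\boxed{\ \sum_{t=1}^T\mathbb E\,\mathcal R_t(c)\le C_{k,\chi,c}\,D\,(H_T+N^\alpha V_T),\qquad\alpha=\begin{cases}1,&c\le c_k,\\4/3,&c_k<c<1,\\3/2,&c_k<c=1.\end{cases}\ }$$

*Proof.* By (2), (4) and (7), $\mathcal R_T(1)/D\le2[j]_T+2NE_T/\kappa$. Part I follows from Proposition 5.1 and (5), since $\sqrt N\le N/\kappa+\kappa$ and $N/\kappa\ge1$.

For Part II we bound the balance in Proposition 6.1. If $c\le c_k$, then $B_t\le0$ by (8) and (9), which gives $\alpha=1$.

For any $c$, Lemma 4.3 gives $B_t\le\frac12a_t\mathbf 1_{\mathcal I}(t)\le NE_t/\kappa$. Since $\sum_{t\le T}\bar P_t\le4NV_T/k$, the bound holds with $\alpha=3/2$.

If $c<1$, use $B_t\le a_t-(1-c)\|S_t\|$ and apply Lemma 6.2 with $\ell=\lceil(C_0N/(1-c))^{2/3}\rceil$. The terms in $\|S_t\|$ then have a nonpositive total, and $N\sqrt\ell\le C_{k,\chi,c}N^{4/3}$. If this $\ell$ exceeds $N$, then $N\le C_{k,\chi,c}$ and the bound with exponent $3/2$ suffices. ∎

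**Remark 7.2 (Comparison with the bounded-mean theorem).** Take $\mu_t\equiv0$. Then Part I and its sum over $T$ imply both parts of Theorem 7.1 of Anonymous (2026), up to an absolute constant, because $\Lambda_T\le2$ for $T\ge T_0$ and $T_1=\Omega(N\log N)$. The factor $C_{\mathrm H}\ge1/k$ in that theorem improves to $1/\sqrt k$. For $\eta\notin[2D,ND]$, that theorem is no better in order than the trivial bound $2DN(G+\sigma)$.

Other choices of $\mu_t$ give stronger conclusions. For a constant mean of norm $G$ and $\eta=D\sqrt N$, Part I reads
$$\mathbb E\,\mathcal R_T(1)\le C_kD\big(\sqrt N(\sigma+\epsilon)\Lambda_T+\beta_1^TG\big).$$

### 7.1 Sharpness

**Theorem 7.3 (Lower bounds).** *Fix $k,\chi,c$ and let $N$ be sufficiently large. The following hold in dimension one, with constants depending only on $k,\chi,c$.*

*(i) **All learners.** For every learner, every $\sigma,V\ge0$ and every $T\ge2N$, some costs satisfying Assumption 3.1 with $V_T\le V$ give*
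$$\textstyle\sum_{t\le T}\mathbb E\,\mathcal R_t(c)=\Omega\big(D(\sqrt N\sigma T+NV)\big).$$

*(ii) **The exponents $4/3$ and $3/2$.** Let $c>c_k$. There is $n$ such that, for all sufficiently large $t_0$ and $V$, some deterministic costs vanish in the first $t_0$ rounds, have $\sigma=0$ and $V_T\le V$ at $T=t_0+n$, and give Adam*
$$\textstyle\sum_{t\le T}\mathcal R_t(c)=\Omega(DN^\alpha V).$$

*(iii) **The transient.** If $\epsilon\le\sigma$, some deterministic costs with $|v_t|\le\sigma$ give Adam*
$$\mathcal R_T(c)=\Omega(D\sigma\sqrt N\,\beta^T\log N)\qquad\text{for all }T\ge N .$$

The proof is in Appendix F. In (ii), taking first $t_0$ and then $V$ large makes $H_T$ negligible. Hence all three exponents in Part II, and the critical radius, are exact. By (i), Adam is minimax optimal for $c\le c_k$, apart from constants, the stabilizer and the start-up terms. For $\beta_2=\beta_1^2$ this covers the whole ball.

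Part (iii) answers the threshold question of Anonymous (2026), whose assumptions its costs satisfy. The worst transient penalty is a factor $\Theta(\log N)$, well below the $\Theta(\sqrt N)$ valley depth in that analysis. The pointwise order $\sqrt N$ holds for $T\ge N\log\log N$ and fails at any smaller constant multiple of this horizon. Summing (iii) over $N\le T\le2N$ shows that the threshold for the cumulative order $\sqrt N\,T$ is $\Theta(N\log N)$.

### 7.2 Stationarity and coordinate-wise consequences

**Assumption 7.4.** The objective $F:\mathbb R^d\to\mathbb R$ is differentiable, $\Delta:=F(x_0)-\inf F<\infty$, and
$$\|\nabla F(x)-\nabla F(x')\|\le G+L\|x-x'\|\qquad\text{for all }x,x'.$$
Given the past and the query point, each stochastic gradient is unbiased with variance at most $\sigma^2$.

Conditions of this kind are classical in convex optimization (Lan, 2012). This one covers Hölder gradients, as well as sums of a smooth function and a differentiable Lipschitz function.

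We use the conversion of Zhang & Cutkosky (2024) and Ahn & Cutkosky (2024). Set $x_t=x_{t-1}+\rho_tz_t$ with independent $\rho_t\sim\mathrm{Exp}(1)$, let $v_t$ be a stochastic gradient at $x_t$, and put $\bar x_t=[x]_t/N_t$. Stationarity is measured by
$$\|\nabla F(x)\|^{[\lambda]}:=\inf_{X:\ \mathbb EX=x}\big\{\|\mathbb E\nabla F(X)\|+\lambda\,\mathbb E\|X-x\|^2\big\}.$$

**Theorem 7.5 (Stationarity without bounded gradients).** *Let Assumption 7.4 hold. Let $\lambda,\varepsilon_{\rm s}>0$, $k\in(0,2]$ and $A:=G+\sigma+\epsilon+\varepsilon_{\rm s}$. Choose*
$$N=\frac{4A^2}{\varepsilon_{\rm s}^2},\qquad D=\min\Big\{\frac{\varepsilon_{\rm s}}L,\frac{\sqrt{\varepsilon_{\rm s}/\lambda}}N\Big\},\qquad\eta=D\sqrt N ,$$
*where $\varepsilon_{\rm s}/0=\infty$. Let $\tau$ be an independent uniform index in $\{\lceil T/2\rceil,\dots,T\}$. Then $\mathbb E\|\nabla F(\bar x_\tau)\|^{[\lambda]}\le C_k\varepsilon_{\rm s}$ whenever*
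$$T\ge\frac{4\Delta\sqrt\lambda A^2}{\varepsilon_{\rm s}^{7/2}}+\frac{L\Delta}{\varepsilon_{\rm s}^2}+\frac{8A^3}{\varepsilon_{\rm s}^3}.$$

The proof is in Appendix G. For $L=0$ we recover the optimal rate in Theorem 7.2 of Anonymous (2026), without the logarithm in its lower-order term. In general, only the non-smooth part of the gradient enters $A$.

For smooth objectives, take $G=0$, $\epsilon\le\varepsilon_{\rm s}$ and $\lambda=L^2/\varepsilon_{\rm s}$. Then $\|\nabla F(x)\|\le\|\nabla F(x)\|^{[\lambda]}+\varepsilon_{\rm s}/4$, and the terms involving $\Delta$ become $O(L\Delta\sigma^2\varepsilon_{\rm s}^{-4}+L\Delta\varepsilon_{\rm s}^{-2})$. They match the lower bounds of Arjevani et al. (2023) and Carmon et al. (2020). Direct analyses also give optimal smooth rates for Adam (e.g., Wang et al., 2023), but the bounded-mean regret bound yields $\varepsilon_{\rm s}^{-4}$ even without noise.

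**Corollary 7.6 (Coordinate-wise clipped Adam).** *Run (1) separately in each coordinate, and let each coordinate satisfy Assumption 3.1 with its own noise and drift. Against comparators in $[-cD,cD]^d$, both parts of Theorem 7.1 hold with their right sides summed over coordinates.*

*Proof.* The update and the maximum over the box both separate by coordinate. Apply Theorem 7.1 with $d=1$ and add. ∎

## 8 Discussion

Clipping is usually introduced to keep increments bounded. Together with Adam's normalization, it also lets the learner follow the leader when the signal is strong and regularize when it is weak. This is why the size of the mean drops out. A long second-moment memory weakens the effect against the largest comparators, but for fixed $k$ this costs only a constant factor in stationarity.

**Limitations.** Our analysis needs clipping and $\beta_2\ge\beta_1^2$, and the conversion uses randomly scaled steps. We have not optimized constants or shown that the start-up drift term in $H_T$ is tight. When both the gradient and the Hessian are Lipschitz, optimistic methods reach a deterministic term $\varepsilon_{\rm s}^{-7/4}$ (Patitucci et al., 2025). We do not obtain that acceleration for Adam.

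## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.
- K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.
- Anonymous. Closing the bias-correction gap in discounted regret analysis of Adam. Under review, 2026.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
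- E. Hazan and S. Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, 2010.
- R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.
- D. Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.
- G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.
- Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- Q. Nguyen. How to set $\beta_1,\beta_2$ in Adam: An online learning perspective. arXiv:2510.03478, 2025.
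- F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
- A. Orvieto and R. Gower. In search of Adam's secret sauce. *NeurIPS*, 2025.
- Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
- F. Patitucci, R. Jiang, and A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167, 2025.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.
- B. Wang, J. Fu, H. Zhang, N. Zheng, and W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. *NeurIPS*, 2023.
- Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.
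- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A Proof of Lemma 4.1 (Intermediate Regret)

The inequality $1+\|y_t\|^2\ge2\|y_t\|$ gives $\Psi_t\ge\|S_t\|$. Equation (2) follows from $z_t=-Dy_{t-1}$ and $[\partial\Psi]_T=\Psi_T$.

Since $S_t=w_ty_t$, every vector $y$ satisfies
$$\Psi_t=\langle S_t,y\rangle+\tfrac{w_t}2(1-\|y\|^2)+\tfrac{w_t}2\|y-y_t\|^2 .$$
Subtract $\beta$ times the same identity at time $t-1$. The choices $y=y_{t-1}$ and $y=y_t$ give, respectively,
$$r_t=\tfrac{w_t}2\|\delta_t\|^2+h_{t-1}\partial w_t,\qquad r_t=\langle v_t,\delta_t\rangle+h_t\partial w_t-\tfrac{\beta w_{t-1}}2\|\delta_t\|^2 .$$
We always have $w_s\ge a_s$, with equality when $h_s>0$. Therefore $h_{t-1}\partial w_t\ge h_{t-1}\partial a_t\ge0$ and $h_t\partial w_t\le h_t\partial a_t$. This proves (3). For (4), write $r_t=2r_t-r_t$ and use the upper and lower bounds in (3). ∎

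## B Proofs of Lemmas 4.2 and 4.3

**Elementary estimates.** We use $1-\beta^x\ge x/N$ for $x\in[0,1]$, together with
$$\frac{N_t}2\le K_t\le\frac{2N_t}k,\qquad\frac1{N_t}=\frac1N+\frac{\beta^t}{N_t},\qquad\beta^T\sum_{t=1}^T\frac1{N_t}\le\Lambda_T.\tag{10}$$
The lower bound on $K_t$ follows from
$$K_t\ge\sum_{i=0}^{t-1}\beta^{2i}=N_t\,\frac{1+\beta^t}{1+\beta}.\tag{11}$$
The upper bound holds because $K_t\le N_t$ for $k\ge1$ and $K_t\le N_t/k$ for $k<1$. The middle identity restates $N_t=N(1-\beta^t)$. Finally, $\beta^t/N_t\le1/t$ gives
$$\sum_{t\le T}\frac1{N_t}\le\frac TN+1+\log T\le\frac{2T}N+\log N,$$
and $2\beta^TT/N\le2/e<1$. Note that (10) also implies $\gamma_t^2\le2N_t/\kappa^2\le2/\chi^2$.

**Proof of Lemma 4.2.** Let $q_t=\gamma_t(\sqrt{Q_t}-\theta\sqrt{Q_{t-1}})$. Its bounds follow from $Q_t=\theta^2Q_{t-1}+\|v_t\|^2$. We have $\pi_1=\epsilon/\kappa$, and for $t\ge2$,
$$\pi_t=(1-\varrho_t)\gamma_t\theta\sqrt{Q_{t-1}}+\frac\epsilon\kappa,\qquad\varrho_t:=\frac{\beta\gamma_{t-1}}{\theta\gamma_t}=\frac{1-1/N_t}{\sqrt{1-1/K_t}} .$$
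The inequality $\varrho_t\le1$ is equivalent to $K_t(2N_t-1)\ge N_t^2$. This follows from (11) and
$$(1+\beta^t)(2N_t-1)\ge2N_t-1+\beta^t=(1+\beta)N_t .$$
Hence $\pi_t\ge0$. Next, $1-\varrho_t\le1/N_t$ gives $\pi_t\le a_t/N_t$.

Since $K_t\ge K_{t-1}$, we also have $\varrho_t\ge\beta^pN_{t-1}/N_t$. Thus $1-\varrho_t\le1-\beta^p+2\beta^t/N_t$. The power series of $1-(1-x)^p$ begins with $px$ and has nonnegative coefficients of total at most one. So $1-\beta^p\le p/N+1/N^2$, which proves the last bound. ∎

**Proof of Lemma 4.3.** After multiplication by $N_t$, the first and third terms of $E_t$ are $\beta$-monotone by inspection. The second and fourth together become $\kappa$ times the clipping level of the sequence $(\xi_t)$, which is $\beta$-monotone by Lemma 4.2.

Write $v_s=\mu_t+\xi_s-\sum_{i=s+1}^t(\mu_i-\mu_{i-1})$. The indices $s<i$ carry total weight at most $\beta^{t-i}$ in $m_t$ and at most $\beta_2^{t-i}$ in $b_t$. Both $\beta$ and $\sqrt{\beta_2}$ are at most $\beta_2^{1/4}$, so Minkowski's inequality gives
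$$\|m_t-\mu_t\|\le\frac1{N_t}\sum_{s\le t}\beta^{t-s}\|\xi_s\|+P_t,$$
$$\sqrt{b_t}\le\|\mu_t\|+\Big(\frac1{K_t}\sum_{s\le t}\beta_2^{t-s}\|\xi_s\|^2\Big)^{1/2}+P_t .$$
Consequently $\|m_t-\mu_t\|\le E_t$ and $\sqrt{b_t}+\epsilon\le\|m_t\|+E_t$.

If $t\in\mathcal I$, then $\|m_t\|<(\sqrt{b_t}+\epsilon)/\kappa\le(\|m_t\|+E_t)/2$. It follows that $\|m_t\|\le E_t$, $\sqrt{b_t}+\epsilon\le2E_t$ and $\|\mu_t\|\le2E_t$. These give all the claims for interior rounds.

If $t\notin\mathcal I$, then $\langle m_t,y_t\rangle=\|m_t\|$. Hence $\|\mu_t\|-\langle\mu_t,y_t\rangle\le2\|\mu_t-m_t\|\le2E_t$. Nonnegativity follows from $\|y_t\|\le1$. ∎

## C Proof of Proposition 5.1 (Movement Bound)

**Step 1 (Shrinking the reference).** Define
$$Z_t:=\Big(\sum_{s\le t}\beta^{2(t-s)}\|v_s\|^2\Big)^{1/2},\qquad W_t:=\min(Y_t,Z_t),\qquad U_t:=Y_t+W_t\le2Y_t .$$
These sequences and $Y$ are $\beta$-monotone. Since $\beta_2\ge\beta^2$, we have $w_t\ge\gamma_tZ_t$. Put $\phi_t=W_t/Y_t$, with $\phi_t=1$ when $Y_t=0$, and split
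$$v_t=\tilde\mu_t+\tilde\xi_t,\qquad\tilde\mu_t:=\phi_t\mu_t,\qquad\tilde\xi_t:=\phi_t\xi_t+(1-\phi_t)v_t .$$

**Step 2 (Residual part).** We have $\|\xi_t\|^2=Y_t^2-\beta^2Y_{t-1}^2\le2Y_t\partial Y_t$, so $\phi_t\|\xi_t\|^2\le2Z_t\partial Y_t$. If $\phi_t<1$, then $W_t=Z_t$ and $W_{t-1}\le Z_{t-1}$, so $\|v_t\|^2\le2Z_t\partial Z_t\le2Z_t\partial W_t$. By convexity, $\|\tilde\xi_t\|^2\le2Z_t\partial U_t$. Young's inequality now gives
$$\langle\tilde\xi_t,\delta_t\rangle-\frac{w_t}4\|\delta_t\|^2\le\frac{\|\tilde\xi_t\|^2}{w_t}\le\frac{2\,\partial U_t}{\gamma_t}.$$

As in Anonymous (2026), we handle the bias-correction coefficients by Abel summation. Since $1-\gamma_t/\gamma_{t+1}\le1-N_t/N_{t+1}\le\beta^t/N_t$,
$$\Big[\frac{\partial U}\gamma\Big]_T=\frac{U_T}{\gamma_T}+\sum_{t<T}\beta^{T-t}\frac{U_t}{\gamma_t}\Big(1-\frac{\gamma_t}{\gamma_{t+1}}\Big)\le\frac{U_T}{\gamma_T}+\beta^T\sum_{t<T}\frac{U_t}{\gamma_tN_t}.$$
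By (5) and (10), $\mathbb EU_t/\gamma_t\le2\kappa\sigma\sqrt{2/k}$. The residual part therefore contributes at most $C\kappa\sigma\Lambda_T/\sqrt k$.

**Step 3 (Drift of the shrunken reference).** For $t\ge2$,
$$\|\tilde\mu_t-\tilde\mu_{t-1}\|\le\|\mu_t-\mu_{t-1}\|+|\phi_t-\phi_{t-1}|\min(\|\mu_t\|,\|\mu_{t-1}\|).$$
If $\phi_t\ne\phi_{t-1}$, then $Z_s<Y_s$ for some $s\in\{t-1,t\}$. For that $s$, we have $\|\mu_s\|\le Z_s+Y_s\le4Y_t$. Moreover,
$$Y_t|\phi_t-\phi_{t-1}|=|\partial W_t-\phi_{t-1}\partial Y_t|\le\partial U_t .$$
Combining these estimates,
$$\sum_{t=1}^T\beta^{T-t}\|\tilde\mu_t-\tilde\mu_{t-1}\|\le2\beta^T\|\mu_1\|+P_T+8Y_T.\tag{12}$$

**Step 4 (Reference part).** Let $e_t=\|\tilde\mu_t\|-\langle\tilde\mu_t,y_t\rangle$. Lemma 4.3 gives $0\le e_t\le4E_t$. Also,
$$\langle\tilde\mu_t,\delta_t\rangle=\|\tilde\mu_t\|-\langle\tilde\mu_t,y_{t-1}\rangle-e_t\le e_{t-1}-e_t+2\|\tilde\mu_t-\tilde\mu_{t-1}\| .$$
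The last term is controlled by (12). The others satisfy
$$\sum_{t=1}^T\beta^{T-t}(e_{t-1}-e_t)=\frac{[e]_{T-1}}N-e_T\le\frac8N[E]_T .$$
Since $P_T\ge\beta^{(T-t)/2}P_t$, we have $[P]_T\le2NP_T$. By (5), the reference part contributes at most $C(\sqrt N\sigma+\epsilon+\bar P_T+\beta^T\nu_1)$. Adding Step 2 completes the proof. ∎

## D Proof of Proposition 6.1 (One-Round Balance)

**Step 1 (Exceptional rounds).** Let $\mathcal X$ be the set of interior rounds in which $b_t<\epsilon^2$ or $\sqrt{Q_t}<2\gamma_t\|v_t\|$. On $\mathcal X$, Lemma 4.3 gives
$$a_t\le2\gamma_t^2\|v_t\|+\frac{2N_t\epsilon}\kappa\le M_t:=\frac{4N_t}{\kappa^2}(Y_t+2E_t)+\frac{2N_t\epsilon}\kappa .$$
The sequence $M$ is $\beta$-monotone. By (6) and (5),
$$\mathbb E[\mathbf 1_{\mathcal X}\,\partial a]_t\le\mathbb EM_t\le C_\chi\big(\sqrt N(\sigma+\epsilon)+\bar P_t\big).\tag{13}$$

**Step 2 (Absorbing the growth caused by new costs).** Put
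$$\hat\jmath_t:=j_t+\mathbf 1_{\mathcal X}(t)\,\partial a_t+\mathbf 1_{\mathcal I}(t)\,\frac{a_t}{N_t^2},\qquad\Gamma:=2+\frac8{\chi^2}.$$
We claim that
$$r_t\le\Gamma\hat\jmath_t+h_t\pi_t.\tag{14}$$
If $h_t\partial w_t\le0$ or $t\in\mathcal X$, then (4) gives $0\le r_t\le2\hat\jmath_t$, and the claim follows.

Otherwise $t\in\mathcal I\setminus\mathcal X$, $w_t=a_t\le2\gamma_t\sqrt{Q_t}$, and $0<\partial w_t\le q_t+\pi_t$. Lemma 4.2 then yields
$$q_t\le\|v_t\|/2,\qquad q_t\le2\gamma_t^2\|v_t\|^2/a_t .$$
The identity $v_t-w_t\delta_t=(\partial w_t)\,y_{t-1}$ gives
$$\|v_t-a_t\delta_t\|^2\le(q_t+\pi_t)^2\le\tfrac12\|v_t\|^2+2a_t^2/N_t^2 .$$
Expanding the square and rearranging, we obtain
$$\hat\jmath_t\ge\frac{a_t}4\|\delta_t\|^2+\frac{\|v_t\|^2}{4a_t}.$$
Hence, by (3),
$$r_t\le j_t+\tfrac{a_t}4\|\delta_t\|^2+\tfrac12q_t+h_t\pi_t\le(2+4\gamma_t^2)\hat\jmath_t+h_t\pi_t ,$$
which proves (14).

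**Step 3 (Summation).** Insert (14) in (2) and sum over rounds. Using $\sum_{t\le T}[g]_t\le N\sum_{t\le T}g_t$ for nonnegative $g$, we get
$$\frac1D\sum_{t\le T}\mathcal R_t(c)\le\sum_{t\le T}\Big(\Gamma[j]_t+\Gamma[\mathbf 1_{\mathcal X}\partial a]_t+N\mathbf 1_{\mathcal I}(t)\Big(h_t\pi_t+\frac{\Gamma a_t}{N_t^2}\Big)+c\|S_t\|-\Psi_t\Big).$$
For $t\in\mathcal I$, combine the last bound of Lemma 4.2 with $a_t/N_t\le2E_t/\kappa$ and $1/N_t\le1/N+\beta^t$. This gives
$$N\Big(h_t\pi_t+\frac{\Gamma a_t}{N_t^2}\Big)\le p\,a_th_t+C_\chi\big((1+\sqrt N\beta^t)E_t+\sqrt N\epsilon\big).$$
Take expectations and apply Proposition 5.1, (13) and (5). The proposition follows from the geometric sums
$$\sum_{t\le T}\Lambda_t\le T+N\log N,\qquad\sum_{t\le T}\bar P_t\le\frac{4N}kV_T,\qquad\sum_{t\le T}\beta^t\bar P_t\le N\sum_{s=2}^T\beta^s\nu_s .\qquad∎$$

## E Proof of Lemma 6.2 (Interpolation)

For a vector sequence $g$, let $|g|_t:=(\sum_{s\le t}\beta_2^{t-s}\|g_s\|^2)^{1/2}$. Let $\omega$ be a scalar kernel supported on $\{0,\dots,2\ell-1\}$. Minkowski's inequality gives
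$$|\omega*g|_t\le\|\omega\|_\infty\sqrt{2\ell}\sum_{s\le t}\theta^{(t-s-2\ell)_+}\|g_s\| .$$
Since $\ell\le N$ and $1/(1-\theta)\le2N/k$,
$$\sum_{t\le T}|\omega*g|_t\le C_kN\sqrt\ell\,\|\omega\|_\infty\sum_{s\le T}\|g_s\|.\tag{15}$$

Let $\varphi$ be the convolution of two uniform distributions on $\{0,\dots,\ell-1\}$. Then $\varphi_i\le1/\ell$ and $|\varphi_i-\varphi_{i-1}|\le\ell^{-2}$. Decompose
$$v=\varphi*v+(\mu-\varphi*\mu)+(\xi-\varphi*\xi).$$

- Because $v=\partial S$, the first term is the convolution of $S$ with the kernel $\varphi_i-\beta\varphi_{i-1}$. This kernel is bounded by $2\ell^{-2}$.
- The second term is the convolution of the increments $\mu_t-\mu_{t-1}$ with the kernel $\omega_i=\sum_{n>i}\varphi_n$, $i\ge0$. This kernel is bounded by $1$.
- The third term satisfies $\mathbb E|\xi-\varphi*\xi|_t\le2\sigma\sqrt{K_t}$.

Apply (15) to the first two terms. The lemma follows from $a_t\le(\sqrt2\,|v|_t+\sqrt N\epsilon)/\chi$. ∎

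## F Proof of Theorem 7.3 (Lower Bounds)

**(i) All learners.** First take independent uniform signs $v_t=\pm\sigma$ and $\mu_t=0$. Every learner has zero expected loss, so $\mathbb E\,\mathcal R_t(c)=cD\,\mathbb E|S_t|$. Since $\mathbb ES_t^4\le3(\mathbb ES_t^2)^2$, Hölder's inequality gives $\mathbb E|S_t|\ge\sqrt{\mathbb ES_t^2/3}$. This is $\Omega(\sigma\sqrt N)$ for $t\ge N$.

Next let $v_t=\mu_t$ vanish except for one uniform sign $\pm V/2$, placed in any round $s\le T-N$. The expected cumulative regret is $cDVN_{T-s+1}/2=\Omega(DNV)$. The worse of the two instances proves (i).

**(ii) The exponents.** Here $p>0$, $0<y_\star<1$ and $f(y_\star)>0$.

*Step 1 (A limiting learner).* Delay a fixed sequence with $v_1\ne0$ by $t_0$ rounds, and multiply it by $V/6$. As $t_0,V\to\infty$, Adam's actions on any fixed number of rounds after the delay converge to those generated on the original sequence by the levels
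$$a_t=\gamma\sqrt{Q_t},\qquad\gamma:=N\sqrt{1-\beta_2}/\kappa=\Theta(1).$$
It therefore suffices to find a sequence of total variation at most $6$ on which this limiting learner has a convergent sum $\sum_{t\ge1}\mathcal R_t(c)=\Omega(DN^\alpha)$. We then take $\mu_t=v_t$, and choose $n$ so that the $n$th partial sum is at least half the total.

Our sequence and its levels will decay geometrically, so all series below converge absolutely. Lemma 4.1 applies, and (3) gives
$$Nr_{t+1}\ge N(\theta-\beta)a_th_t\ge\theta p\,a_th_t\ge(p-1/N)a_th_t .$$
By (2), therefore,
$$\frac1D\sum_{t\ge1}\mathcal R_t(c)=\sum_{t\ge1}\big(Nr_t+c|S_t|-\Psi_t\big)\ge\sum_{t\ge1}\Big(B_t-\frac{a_t}N\Big).\tag{16}$$

*Step 2 (Construction).* Fix a large integer $\ell\le N/2$. We specify $S$ and set $v=\partial S$. Let $S_t=t$ for $t\le\ell$. Continue with $S_t=2\ell-t$ up to the first round $t_1>\ell$ with $S_{t_1}\le y_\star a_{t_1}$. Such a round exists, with $t_1\le2\ell$. Afterwards put $S_{t_1+i}=\theta^iS_{t_1}$.

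The costs are monotone within each of the three phases, and lie in $[1,\frac32]$, $[-1,-\frac12]$ and $[0,\frac12]$, respectively. Their total variation is at most $6$. Since $\beta_2^N\ge1/16$, we have $a_{t_1}=\Theta(\sqrt\ell)$, and $a_t=O(\sqrt\ell)$ for $t\le t_1$.

For large $\ell$ we have $S_{t_1-1}>y_\star a_{t_1-1}$. Also $a_{t_1}\le a_{t_1-1}+\gamma$. Hence $y_{t_1}=y_\star-O(\ell^{-1/2})$, and $f(y_{t_1})\ge f(y_\star)/2$.

*Step 3 (Rounds up to $t_1$).* By (8), the non-interior rounds contribute at least $-(1-c)\ell^2$ to $\sum B_t$. There are $O(\sqrt\ell)$ interior rounds, because $S_t$ takes each integer value at most twice. Each has $B_t\ge-a_t$, so together they contribute at least $-O(\ell)$.

*Step 4 (The tail).* For $t=t_1+i$,
$$Q_t=\theta^{2i}\big(Q_{t_1}+i(1-\beta/\theta)^2S_{t_1}^2\big).$$
Using $1-\beta/\theta\le1/N$ and $S_{t_1}\le a_{t_1}$, we get
$$\theta^ia_{t_1}\le a_t\le\theta^ia_{t_1}(1+i\gamma^2/N^2).$$
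These rounds are therefore interior, and
$$B_t=\tfrac12\big((p-1)a_t+2cS_t-(1+p)S_t^2/a_t\big)\ge\theta^ia_{t_1}\big(f(y_{t_1})-i\gamma^2/N^2\big).$$
Since $1/(1-\theta)=\Theta(N)$, the tail contributes $\Omega(N\sqrt\ell)$. The same estimates give $\sum_ta_t/N=O(\sqrt\ell)$.

Altogether, (16) is at least
$$\Omega(N\sqrt\ell)-(1-c)\ell^2-O(\ell).$$
For $c=1$, take $\ell=\lfloor N/2\rfloor$ to obtain $\Omega(N^{3/2})$. For $c<1$, take $\ell=\lfloor\zeta N^{2/3}\rfloor$ with a small constant $\zeta>0$ to obtain $\Omega(N^{4/3})$.

**(iii) The transient.** Let $S_t=(-1)^t\sigma/2$ for $t\ge1$, and $v=\partial S$. Then $\sigma/2\le|v_t|\le\sigma$ and $a_t\le2\sigma t/\kappa$. The action $z_{t+1}$ has the sign of $v_{t+1}$, so
$$v_{t+1}z_{t+1}\ge\frac{D\sigma}2\min\Big(1,\frac\kappa{4t}\Big).$$
Comparing with $u=0$ gives, for $T\ge N$,
$$\mathcal R_T(c)\ge\frac{D\sigma\kappa\beta^T}8\sum_{\kappa/4\le t\le N-1}\frac1t=\Omega(D\sigma\sqrt N\,\beta^T\log N).\qquad∎$$

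## G Proof of Theorem 7.5 (Stationarity)

**Step 1 (A Lipschitz reference field).** There is a $2L$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$ with $\|\nabla F-\psi\|\le4G$ everywhere. If $G=0$, take $\psi=\nabla F$. If $L=0$, take $\psi\equiv\nabla F(x_0)$.

Otherwise choose a maximal $(G/L)$-separated subset of $\mathbb R^d$. On this set, $\nabla F$ is $2L$-Lipschitz. Kirszbraun's (1934) theorem states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $\psi$ be such an extension. Every point is within $G/L$ of the set, so the error is at most $2G+2G$.

With $\mu_t=\psi(x_t)$, Assumption 3.1 holds with noise level $4G+\sigma$, and $\nu_t\le2LD$ for $t\ge2$. Integrating along the negative gradient direction at $x_0$ gives
$$-\Delta\le-s(\|\nabla F(x_0)\|-G)+Ls^2/2\qquad\text{for all }s\ge0 .$$
Hence $\|\nabla F(x_0)\|\le G+\sqrt{2L\Delta}$. Since $x_1=x_0$, we obtain $\nu_1\le5G+\sqrt{2L\Delta}$.

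**Step 2 (Conversion).** The function $F$ is locally Lipschitz, and its gradient grows at most linearly. Fubini's theorem therefore gives the random-scaling identity of Zhang & Cutkosky (2024): for $\rho\sim\mathrm{Exp}(1)$,
$$\mathbb E[F(x+\rho z)-F(x)]=\int_0^\infty e^{-s}\langle\nabla F(x+sz),z\rangle\,ds=\mathbb E\langle\nabla F(x+\rho z),z\rangle .$$
Let $F_t:=\mathbb EF(x_t)-\inf F\ge0$, so that $F_0=\Delta$. Then $\mathbb E\langle v_t,z_t\rangle=F_t-F_{t-1}$, and
$$\sum_{t=1}^T\sum_{s=1}^t\beta^{t-s}(F_s-F_{s-1})=\sum_{s=1}^T\beta^{T-s}F_s-N_T\Delta\ge-N\Delta .$$
It follows that
$$c_kD\sum_{t\le T}\mathbb E\|S_t\|\le N\Delta+\sum_{t\le T}\mathbb E\,\mathcal R_t(c_k).$$
Part II of Theorem 7.1 applies with $\chi=1$ and $\alpha=1$. It yields
$$\frac1{NT}\sum_{t\le T}\mathbb E\|S_t\|\le C_k\left[\frac\Delta{DT}+\frac A{\sqrt N}\Big(1+\frac{N\log N}T\Big)+LD\Big(1+\frac{N^{3/2}}T\Big)+\frac{\nu_1}T\right].$$
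The assumed horizon satisfies $T\ge\Delta/(D\varepsilon_{\rm s})$ and $T\ge N^{3/2}$. So the first three terms are $O(\varepsilon_{\rm s})$. The last is also $O(\varepsilon_{\rm s})$, because $T\ge8A/\varepsilon_{\rm s}$ and $T\ge\max(1,L\Delta/\varepsilon_{\rm s}^2)$.

**Step 3 (Stationarity measure).** For $t\ge T/2\ge N$ we have $N_t\ge N/2$. In the definition of $\|\nabla F(\bar x_t)\|^{[\lambda]}$, give $x_s$ probability $\beta^{t-s}/N_t$. The oracle errors are martingale differences, so
$$\mathbb E\Big\|\frac1{N_t}\sum_{s=1}^t\beta^{t-s}\nabla F(x_s)\Big\|\le\frac2N\big(\mathbb E\|S_t\|+\sigma\sqrt N\big).$$
Also $\mathbb E\|x_{t-i}-x_t\|^2\le D^2i(i+1)$. Since the mean minimizes the mean squared distance,
$$\frac\lambda{N_t}\sum_{s=1}^t\beta^{t-s}\,\mathbb E\|x_s-\bar x_t\|^2\le\frac{2\lambda D^2}N\sum_{i\ge0}\beta^i\,i(i+1)\le4\lambda D^2N^2\le4\varepsilon_{\rm s}.$$
Averaging over $\lceil T/2\rceil\le t\le T$ and applying Step 2 proves the theorem. ∎
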